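# Square-Root Regret for Adversarial Combinatorial Bandits with Switching Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider adversarial combinatorial semi-bandits with $K$ base arms, losses in $[-1,1]$, time horizon $T$ and a cost $\lambda$ for each switched arm. The batched algorithms of Dong and Tan (2024) have regret of order $T^{2/3}$. We show that order $\sqrt T$ is achievable if and only if the set of combinatorial arms is a lattice, that is, closed under union and intersection. On every lattice of Hamming diameter $D$ the minimax regret is $\tilde\Theta\big(D\sqrt{(1+\lambda)T}\big)$, the same as with full information, and this extends to submodular losses. We then let the player observe spare arms, whose switches are also charged. When all combinatorial arms have size $I$, one spare arm gives order $\sqrt T$ if and only if they are the bases of a matroid. The worst-case regret over matroids is $\tilde\Theta\big(I\sqrt{(1+\lambda)KT}\big)$. Finally, for every set of combinatorial arms we find the exact number of spare arms needed for order $\sqrt T$. With that number, the regret is polynomial in $K$.

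**Index Terms:** combinatorial bandits, switching costs, lattices, matroids, submodular minimization

## I. Introduction

In an adversarial multi-armed bandit problem, a player repeatedly selects an arm and sees only the loss of that arm. Changing the selection is often expensive. An edge server, for example, must download a model before it can run it and learn how well it performs [1].

With full information, switching costs leave the regret at order $\sqrt T$ [2]. With bandit feedback, Arora et al. [3] obtained order $T^{2/3}$ by batching, and Dekel et al. [4] proved this exponent optimal. Gan [5] recently determined the logarithmic factor.

Dong and Tan [6] studied the combinatorial problem in which $I$ of $K$ base arms are played and each switched arm costs $\lambda$. Under semi-bandit feedback, their algorithm has regret $\tilde O((\lambda K)^{1/3}(TI)^{2/3})$. They proposed studying other sets of combinatorial arms, such as paths, rankings and multitask problems. We ask for which sets the $T^{2/3}$ rate can be avoided, and what the regret then is.

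Two earlier works are closest to this question. Shi et al. [1] obtained order $\sqrt T$ for $I=1$ when the player may hold a second arm. Cesa-Bianchi et al. [7] proved that a feedback graph admits order $\sqrt T$ exactly when, in every pair of actions, one action observes the losses of both. Under semi-bandit feedback, their condition holds only if the combinatorial arms form a chain under inclusion.

In this paper, we use the structure of the losses to go well beyond chains.

- Without spare arms, the sets with $\sqrt T$ regret are the lattices. These are the sets defined by precedence constraints, as when a model can run only if its dependencies are installed. Our algorithm SWEEP matches the full-information lower bound on each lattice within a factor $O(\sqrt{\ln T})$.
- With one spare arm and a fixed size $I$, the sets with $\sqrt T$ regret are the matroids. We give worst-case bounds that match within a factor $O(\sqrt{\ln(eK/I)})$.
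- For an arbitrary set, the condition of [7] is needed only on the edges of the convex hull. There may be exponentially many edges, but the regret is polynomial in $K$.

All our algorithms follow a principle of [7]: loss saved by reacting within a batch pays for the variance of the batch estimate. Two new ingredients control the dependence on the dimension. The first is an exact simulation of a full-information algorithm by a random sequence of shrinking sets. The second is a rounding of any 0/1 polytope to a random edge that preserves both a point and a direction.

In §II we formulate the problem and state the results. §III proves the lower bounds, and §IV presents and analyzes the algorithms. One lower bound is deferred to the Appendix.

## II. Problem Formulation and Main Results

We identify subsets of $[K]$ with vectors in $\{0,1\}^K$. Let $\mathcal A\subseteq\{0,1\}^K$, with $|\mathcal A|\ge2$, be the set of combinatorial arms, which we also call actions. Let $P$ be its convex hull and let $D=\max_{A,A'\in\mathcal A}\|A-A'\|_1$.

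An oblivious adversary fixes $l_1,\dots,l_T\in[-1,1]^K$, where $T\geq2$. In round $t$ the player chooses $A_t\in\mathcal A$ and a set $E_t\subseteq[K]\setminus A_t$ of at most $r$ *spare arms*. It loses $\langle A_t,l_t\rangle$ and observes $l_{t,i}$ for $i\in A_t\cup E_t$. With $d(A,A')=\frac12\|A-A'\|_1$ and $\lambda>0$, the regret of a policy $\pi$ is

$$R_\lambda(\pi,l_{1:T})=\mathbb E\Big[\sum_{t=1}^T\langle A_t,l_t\rangle+\lambda\sum_{t=2}^T\big(d(A_t,A_{t-1})+d(E_t,E_{t-1})\big)\Big]-\min_{A\in\mathcal A}\sum_{t=1}^T\langle A,l_t\rangle .$$

The minimax regret is $R^*_{\lambda,r}=\inf_\pi\sup_{l_{1:T}}R_\lambda(\pi,l_{1:T})$.

The case $r=0$ is semi-bandit feedback. Charging for the first action, as in [6], adds at most $\lambda K$. If all actions have the same size, the loss ranges $[-1,1]$ and $[0,1]$ are equivalent up to a factor of two in $\lambda$ and in the regret. For unequal sizes, signed losses allow an arm to be either beneficial or harmful.

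The letters $c,C$ denote positive absolute constants. We call $\mathcal A$ a *lattice* if it is closed under union and intersection.

**Theorem 1.** *Consider semi-bandit feedback without spare arms.*

*(a) If $\mathcal A$ is a lattice, then*
$$cD\min\{T,\sqrt{(1+\lambda)T}\}\le R^*_{\lambda,0}\le CD\sqrt{(1+\lambda)T\ln T}.$$
*The lower bound holds even with full information.*

*(b) Otherwise, $R^*_{\lambda,0}\ge c\min\{1,\lambda\}^{1/3}T^{2/3}/\ln T$ whenever $T\ge C\max\{1,\lambda^{-2}\}$.*

The upper bound does not require linear losses. Call $f:\mathcal A\to\mathbb R$ *admissible* if, for all $A,A'\in\mathcal A$,
$$f(A\cup A')+f(A\cap A')\le f(A)+f(A'),\qquad |f(A)-f(A')|\le\|A-A'\|_1 .$$

**Theorem 2.** *Let $\mathcal A$ be a lattice and let the losses be admissible functions $f_1,\dots,f_T$ fixed in advance. Suppose that playing $A_t$ reveals $f_t$ only on the actions contained in $A_t$. Then regret $CD\sqrt{(1+\lambda)T\ln T}$, including switching costs, is achievable.*

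A set whose actions all have the same size is never a lattice. For such sets, one spare arm can make the difference.

**Theorem 3.** *Suppose that all actions have size $I$.*

*(a) If $\mathcal A$ is the set of bases of a matroid and $T\ge KI\ln|\mathcal A|$, then*
$$R^*_{\lambda,1}\le CI\sqrt{(1+\lambda)KT\ln(eK/I)}.$$

*(b) For the multitask matroid, which selects one arm from each of $I$ groups of size $K/I\ge2$, we have $R^*_{\lambda,1}\ge cI\sqrt{(1+\lambda)KT}$ for all sufficiently large $T$.*

*(c) If $\mathcal A$ is not the set of bases of a matroid, then $R^*_{\lambda,1}=\Omega_{\mathcal A,\lambda}(T^{2/3}/\ln T)$.*

For a general set, define
$$\tau(\mathcal A)=\max_{\{a,b\}\text{ an edge of }P}\ \min\{|a\setminus b|,\,|b\setminus a|\}.$$

**Theorem 4.** *If $r\ge\tau(\mathcal A)$, then*
$$R^*_{\lambda,r}\le C(KD)^{3/2}\sqrt{(1+\lambda)T\ln T}.$$
*If $r<\tau(\mathcal A)$, then $R^*_{\lambda,r}=\Omega_{\mathcal A,\lambda}(T^{2/3}/\ln T)$.*

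Batching [3] always gives regret $O_{\mathcal A,\lambda}(T^{2/3})$, so the exponent $2/3$ in these statements is exact.

Table I includes the three families named in [6]. For its last row, take two perfect matchings that form a single cycle, or two internally disjoint source–sink paths. Their union contains no third action, so they form an edge of $P$.

**Table I.** Spare arms needed for $\sqrt T$ regret, and the resulting bounds for large $T$.

| Set $\mathcal A$ | $\tau(\mathcal A)$ | Regret with $r=\tau(\mathcal A)$ |
|---|---|---|
| Lattices | $0$ | $\tilde\Theta(D\sqrt{(1+\lambda)T})$ for every lattice |
| Matroids: $I$-subsets, spanning trees, multitask | $1$ | $\tilde\Theta(I\sqrt{(1+\lambda)KT})$ in the worst case |
| Rankings of $I$ items; $I$-edge paths in a layered graph with two internally disjoint paths | $I$ | $\tilde O((KI)^{3/2}\sqrt{(1+\lambda)T})$ |

## III. Lower Bound Analysis

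We use the parent function of Dekel et al. [4], namely $\rho(t)=t-2^{\delta(t)}$, where $2^{\delta(t)}$ is the largest power of two dividing $t$. Put $w=\lfloor\log_2T\rfloor+1$. By [4, Lemma 2], every $t\in[T]$ reaches $0$ after at most $w$ applications of $\rho$. Moreover, each $s$ lies in $(\rho(t),t]$ for at most $w$ values $t\in[T]$.

### A. Proof of the $T^{2/3}$ Lower Bounds

We confine the walk of [4] to directions that affect two chosen actions equally. As in [7], the difference of their losses receives independent noise.

**Lemma 5.** *Let $a,b\in\mathcal A$, and let $J$ consist of $r+1$ arms of $a\setminus b$ and $r+1$ arms of $b\setminus a$. Suppose that $l^*\in[-1,1]^K$ and $\Delta\in(0,1]$ satisfy*

- *$|l_i^*|\le1/2$ for $i\in J$;*
- *$\langle a-b,l^*\rangle=0$;*
- *$\langle A-a,l^*\rangle\ge\Delta$ for every $A\in\mathcal A\setminus\{a,b\}$.*

*Put $q=2r+2$ and $\mu=\min\{\Delta,\lambda\}/2$. If $T\ge\mu^{-2}$, then*
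$$R^*_{\lambda,r}\ge\frac18\Big(\frac{\mu\Delta^2}{128q^2w^2\ln(2qT^2)}\Big)^{1/3}T^{2/3}-3 .$$

*Proof.* Let $v\in\{\pm1\}^J$ be the restriction of $a-b$ to $J$, and let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto $v^\perp$. Vectors on $J$ are extended by zero. Set
$$\sigma^2=\frac{\Delta^2}{32q^2w\ln(2qT^2)},\qquad\epsilon=\Big(\frac{\sigma^2\mu}{4wT}\Big)^{1/3}.$$
The assumption on $T$ gives $\epsilon\le\mu/2$. For $\chi\in\{\pm1\}$ and independent Gaussian vectors $\xi_t\sim N(0,\sigma^2\mathrm{Id}_J)$, define
$$W_0=0,\qquad W_t=\Pi W_{\rho(t)}+\xi_t,\qquad L_t=l^*+W_t+\chi\epsilon v/q .$$

Each coordinate of $W_t$ has variance at most $w\sigma^2$. By a union bound, the event $G=\{\max_t\|W_t\|_1\le\Delta/4\}$ has probability at least $1-1/T$. On $G$ all losses lie in $[-1,1]$. The adversary uses $L_{1:T}$ on $G$ and the zero sequence otherwise.

Fix a policy and extend it to real observations by clipping them. Let $\mathcal Q_\chi$ be the law of its run on $L_{1:T}$.

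*Information.* If $A_t\in\{a,b\}$, some arm $i\in J$ is unobserved. Take the least such $i$ and put $h_t=v_ie_i$, where $e_i$ is the $i$-th unit vector. Otherwise put $h_t=0$. Also put $h_0=0$. Let $N_2$ count the rounds with $A_t\notin\{a,b\}$, and let $M$ count those with $h_t\ne h_{t-1}$.

The vector $Y_t=W_t+\chi\epsilon(v/q-h_t)$ determines the feedback in round $t$. With $Y_0=0$,
$$Y_t=\Pi Y_{\rho(t)}+\xi_t+\chi\epsilon\big(v/q-h_t+\Pi h_{\rho(t)}\big).$$
If $h_t\neq0$, then $h_t-\Pi h_t=v/q$. Hence the bracket vanishes when $h_t=h_{\rho(t)}\ne0$, and it always has Euclidean norm at most $2$. It is nonzero in at most $N_2+wM$ rounds. The chain rule, applied to $Y_{1:T}$ and the player's random seed, gives
$$d_{\rm KL}(\mathcal Q_+\|\mathcal Q_-)\le\frac{8\epsilon^2}{\sigma^2}\,\mathbb E_+[N_2+wM].\tag1$$

*Regret.* We have $\langle a-b,L_t\rangle=\chi\epsilon+\langle v,\xi_t\rangle$. Call $b$ *good* if $\chi=1$, and call $a$ good otherwise. Let $N_1$ count the rounds in which the other of these two actions is played. Let $X$ be the sum of $\chi\langle v,\xi_t\rangle$ over those rounds. This is a martingale sum, so $\mathbb EX=0$ and $\mathbb EX^2\le q\sigma^2T\le T$.

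Put $\Gamma=\epsilon N_1+\mu N_2+\mu M$, and note that $\Gamma\le T$. On $G$, every action outside $\{a,b\}$ loses at least $\Delta/2$ more per round than the good action. Every change of $h_t$ after round one costs at least $\lambda/2$. So the regret on $G$ is at least $\Gamma+X-1$. Off $G$ the regret is nonnegative. By Cauchy–Schwarz, $|\mathbb E[X1_G]|=|\mathbb E[X1_{G^c}]|\le1$. Therefore the expected regret is at least $\mathbb E_\chi\Gamma-3$.

Suppose that $\mathbb E_\chi\Gamma\le\epsilon T/8$ for both signs. By Markov's inequality, the good action is then played in more than $T/2$ rounds with probability at least $3/4$. The total variation distance between the two laws is thus at least $1/2$, and Pinsker's inequality gives $d_{\rm KL}\ge1/2$. But (1) gives $d_{\rm KL}\le\epsilon^3wT/(\sigma^2\mu)=1/4$. Hence one sign forces regret at least $\epsilon T/8-3$. ∎

*Proof of Theorem 1(b).* Among the pairs $a,b\in\mathcal A$ whose union or intersection is missing from $\mathcal A$, choose one with the smallest symmetric difference $a\triangle b$. Neither set contains the other.

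Suppose that an action $A\notin\{a,b,a\cap b,a\cup b\}$ satisfies $a\cap b\subseteq A\subseteq a\cup b$. By minimality, $a\cup A$, $b\cup A$, $a\cap A$ and $b\cap A$ are actions. The first two differ on $(a\triangle b)\setminus A$, and the last two differ on $(a\triangle b)\cap A$. Both are proper subsets of $a\triangle b$. Minimality now gives $a\cup b,\,a\cap b\in\mathcal A$, a contradiction.

So the only actions between $a\cap b$ and $a\cup b$ are $a$, $b$, and at most one of these two extremes. Choose $i\in a\setminus b$ and $j\in b\setminus a$. Let $l^*$ equal $-1$ on $a\cap b$ and $1$ outside $a\cup b$. Put $l^*_i=l^*_j=1/4$ if $a\cup b\in\mathcal A$, and $l^*_i=l^*_j=-1/4$ otherwise. Set the remaining coordinates to zero. Lemma 5 applies with $J=\{i,j\}$ and $\Delta=1/4$. ∎

*Proof of the lower bound in Theorem 4 and of Theorem 3(c).* If $r<\tau(\mathcal A)$, take an edge attaining $\tau(\mathcal A)$. Some linear functional is minimized over $P$ exactly on this edge. Scale it into $[-1/2,1/2]^K$ and apply Lemma 5.

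By Gelfand et al. [8], a family of sets of equal size is the set of bases of a matroid if and only if every edge of its convex hull is parallel to some $e_i-e_j$. Every other such family has $\tau\ge2$. ∎

### B. Proof of the Lower Bound in Theorem 1(a)

Take $a,b\in\mathcal A$ with $\|a-b\|_1=D$. Put $m=\max\{1,\min\{T,\lfloor\lambda/2\rfloor\}\}$ and $n=\lfloor T/m\rfloor$. Use the loss $\varepsilon_s(a-b)$ throughout the $s$-th phase of $m$ rounds, where $\varepsilon_1,\dots,\varepsilon_n$ are independent uniform signs. Any remaining rounds have zero loss.

The first action of a phase has expected loss zero. If $m>1$, changing one coordinate inside a phase gains at most $m$ and costs $\lambda/2\ge m$. So the player's expected total cost is nonnegative, even with full information. By Khintchine's inequality, the better of $a$ and $b$ has expected loss
$$-\tfrac12mD\,\mathbb E\Big|\sum_s\varepsilon_s\Big|\le-\tfrac12mD\sqrt{n/2}\le-\tfrac14D\sqrt{mT}.\qquad∎$$

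## IV. Algorithms for Lattices, General Sets and Matroids

A player who never switches has regret at most $DT$. This proves all our upper bounds when $\lambda>T$, so we assume $\lambda\le T$. Losses after round $T$ are taken to be zero.

### A. Algorithm for Lattices

We prove Theorem 2. Taking $f_t(A)=\langle A,l_t\rangle$ then gives the upper bound in Theorem 1(a).

Delete the arms that lie in all actions or in none. Exactly $D$ arms remain, and $\emptyset,[D]\in\mathcal A$. Write $\{x\ge u\}$ for $\{i:x_i\ge u\}$. We use two standard facts [9].

- A point $x\in[0,1]^D$ lies in $P$ if and only if all its level sets $\{x\ge u\}$ lie in $\mathcal A$.
- For submodular $f$, the Lovász extension $\hat f(x)=\int_0^1f(\{x\ge u\})\,du$ is convex on $P$.

For admissible $f$, the definition gives $|\hat f(x)-\hat f(x')|\le\|x-x'\|_1$.

Hazan and Kale [10] used this extension for online learning. The description of a proximal step by nested level sets is classical [11], [12]. The property that matters here is part (ii) below: the large coordinates of the new point can be computed without observing the small ones.

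**Lemma 6.** *Let $f$ be admissible, let $\kappa>0$, and let $x\in P$ have positive coordinates. For $u\in(0,1]$, let $S_u$ be the largest minimizer over $\mathcal A$ of*
$$H_u(A)=\kappa f(A)+\sum_{i\in A}\ln(u/x_i).$$
*There is a point $x^+=\mathrm{prox}(x,f)\in P$ with $\{x^+\ge u\}=S_u$ for all $u\in(0,1]$. Moreover:*

*(i) $e^{-\kappa}x\le x^+\le e^\kappa x$.*

*(ii) $S_u$ is the largest minimizer of $H_u$ among the actions contained in $\{x\ge ue^{-\kappa}\}$.*

*(iii) For every $A\in\mathcal A$,*
$$\hat f(x)-f(A)\le\kappa D+\frac1\kappa\sum_i\Big(A_i\ln\frac{x_i^+}{x_i}-x_i^++x_i\Big).$$

*Proof.* The function $H_u$ is submodular, so its minimizers are closed under union and $S_u$ exists. For $u<u'$,
$$H_u(S_u\cup S_{u'})-H_u(S_u)\le H_u(S_{u'})-H_u(S_u\cap S_{u'})\le H_{u'}(S_{u'})-H_{u'}(S_u\cap S_{u'})\le0 .$$
Hence $S_{u'}\subseteq S_u$. As $u\uparrow u'$, the limit of $S_u$ minimizes $H_{u'}$ and contains $S_{u'}$, so it equals $S_{u'}$. The sets $S_u$ are therefore the level sets of a point $x^+\in P$.

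By the Lipschitz condition, intersecting $A$ with $\{x\ge ue^{-\kappa}\}$ strictly decreases $H_u$ unless it leaves $A$ unchanged. Similarly, taking the union with $\{x\ge ue^\kappa\}$ never increases $H_u$. Thus
$$\{x\ge ue^\kappa\}\subseteq S_u\subseteq\{x\ge ue^{-\kappa}\},$$
which proves (i) and (ii).

For $z\in P$,
$$\int_0^1H_u(\{z\ge u\})\,du=\kappa\hat f(z)+\sum_i\big(z_i\ln(z_i/x_i)-z_i\big).$$
The point $x^+$ minimizes the integrand for every $u$, so it minimizes this convex function. First-order optimality gives
$$\kappa\big(\hat f(x^+)-f(A)\big)\le\sum_i(A_i-x_i^+)\ln(x_i^+/x_i).$$
Now use $x_i^+\ln(x_i^+/x_i)\ge x_i^+-x_i$, together with $\|x^+-x\|_1\le\kappa D$, which follows from (i). ∎

> **Algorithm 1: SWEEP**
>
> *Input:* an integer $B\geq1$. Set $\kappa=1/B$, $\eta=1/(3e^2)$ and $y=(1,\dots,1)$. Repeat the following epoch, numbering its rounds from $1$.
>
> 1. Draw $U$ uniformly from $(0,1]$ and put $u_n=Ue^{\kappa(n-1)}$. The epoch lasts $N=\max\{n\le B:u_n\le1\}$ rounds. Write $p_n=\Pr(N=n)$.
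> 2. Define $x_1=y$, $x_{n+1}=\mathrm{prox}(x_n,f_n)$ and $g_{n,i}=\ln(x_{n+1,i}/y_i)$ for $n\le B$. In round $n\le N$, play $A_n=\{x_n\ge u_n\}$.
> 3. Compute $\displaystyle\hat g_i=\sum_{n=1}^Bp_n\,\frac{e^{\kappa n}g_{n,i}}{x_{n+1,i}}\,1\{x_{n+1,i}\ge u_{n+1}\}$.
> 4. Replace $y$ by $y^+=\arg\max_{z\in P}\{\eta\langle\hat g,z\rangle-\Phi(z,y)\}$, where $\Phi(z,y)=\sum_i\big(\frac{z_i}{y_i}-1-\ln\frac{z_i}{y_i}\big)$.

The sequence $x_n$ is defined using full information, and the player computes only part of it. The threshold keeps the same law given that the epoch has not ended, an idea reminiscent of Shrinking Dartboard [13]. Step 4 is a log-barrier update as in BROAD [14].

**Lemma 7.** *SWEEP can be run with the feedback of Theorem 2, and $A_{n+1}\subseteq A_n$ within an epoch.*

*Proof.* We show by induction that the player knows $A_n$ and the coordinates of $x_n$ on $A_n$. This is clear for $n=1$.

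For $u_{n+1}\le u\le1$ we have $\{x_n\ge ue^{-\kappa}\}\subseteq A_n$. By Lemma 6(ii), the set $\{x_{n+1}\ge u\}$ is contained in $A_n$ and can be computed from the feedback. These sets determine every coordinate of $x_{n+1}$ that is at least $u_{n+1}$. Steps 2 and 3 use no other coordinates. ∎

*Proof of Theorem 2.* Fix $A\in\mathcal A$ and condition on the history before an epoch. Then $f_n$, $x_n$ and $g_n$ are deterministic. By Lemma 6(i), $|g_{n,i}|\le1$.

*Loss in an epoch.* Given $N\ge n$, the threshold $u_n$ is uniform on $(0,1]$. Hence
$$\mathbb E\sum_{n\le N}f_n(A_n)=\mathbb E\sum_{n\le N}\hat f_n(x_n).$$
Sum Lemma 6(iii) over $n\le N$. The right side telescopes, and $e^z-1\ge z+z^2/3$ for $|z|\le1$. We obtain
$$\begin{aligned}\mathbb E\sum_{n\le N}\big(f_n(A_n)-f_n(A)\big)&\le D+B\,\mathbb E\sum_i\big(A_ig_{N,i}-y_i(e^{g_{N,i}}-1)\big)\\&\le D+B\langle A-y,\mathbb Eg_N\rangle-\frac B3\sum_iy_i\,\mathbb Eg_{N,i}^2 .\end{aligned}\tag2$$

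*The estimate.* The indicator in Step 3 has mean $x_{n+1,i}e^{-\kappa n}\ge y_i/e^2$. Using Jensen's inequality for the last bound,
$$\mathbb E\hat g=\mathbb Eg_N,\qquad|y_i\hat g_i|\le e^2,\qquad y_i^2\,\mathbb E\hat g_i^2\le e^2y_i\,\mathbb Eg_{N,i}^2.\tag3$$

*The update.* Put $v=(1-\kappa)A+\kappa(1,\dots,1)\in P$. Optimality of $y^+$ gives
$$\eta\langle\hat g,v-y\rangle\le\Phi(v,y)-\Phi(v,y^+)+\big[\eta\langle\hat g,y^+-y\rangle-\Phi(y^+,y)\big].$$
Let $\theta_i=\eta y_i\hat g_i$, so that $|\theta_i|\le1/3$. Maximizing over all positive vectors $y^+$ bounds the bracket by
$$\sum_i\big(-\theta_i-\ln(1-\theta_i)\big)\le\sum_i\theta_i^2.$$
By (3) and the choice of $\eta$,
$$\langle v-y,\mathbb Eg_N\rangle\le3e^2\,\mathbb E\big[\Phi(v,y)-\Phi(v,y^+)\big]+\frac13\sum_iy_i\,\mathbb Eg_{N,i}^2 .\tag4$$

Substitute (4) into (2). The quadratic terms cancel, and $B\langle A-v,\mathbb Eg_N\rangle\le D$. By Lemma 7, the switches of an epoch, including the move to its first action, cost at most $\lambda D$. So an epoch contributes at most
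$$(2+\lambda)D+3e^2B\,\mathbb E\big[\Phi(v,y)-\Phi(v,y^+)\big]$$
to the regret.

Since $\mathbb EN\ge B/e$, Wald's identity shows that at most $e(T/B+1)$ epochs begin by round $T$ in expectation. The potential $\Phi(v,\cdot)$ is nonnegative and initially at most $D\ln B$. The regret is therefore at most
$$3e^2BD\ln B+e(2+\lambda)D\,(T/B+1).$$
Take $B=\lceil\sqrt{(1+\lambda)T/\ln T}\rceil$. ∎

*Remark 1.* SWEEP does not enumerate $\mathcal A$. If the lattice is given by its precedence relation, each round is a parametric submodular minimization, which is a parametric minimum cut for linear losses. Step 4 is a separable convex program with $O(D^2)$ linear constraints.

### B. Algorithm for General Sets

Write $e(a,b)=(a-b)/\|a-b\|_1$, with $e(a,a)=0$. The following lemma reduces exploration in any feasible direction to exploration along a single edge. Its proof is in the spirit of swap rounding [15] and of Naddef's bound on the diameter of 0/1 polytopes [16].

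**Lemma 8.** *Suppose that $x+v$ and $x-v$ lie in $P$. There is a random pair $(a,b)\in\mathcal A^2$, which is either an edge of $P$ or has $a=b$, such that*
$$\mathbb E\,\frac{a+b}2=x,\qquad\mathbb E\,e(a,b)=\frac{2v}D .$$

*Proof.* Draw actions $a$ and $b$ with means $x+v$ and $x-v$. Keep the pair with probability $\|a-b\|_1/D$. Otherwise replace it by $(a,a)$ or $(b,b)$ with equal probability. Both identities now hold.

Suppose that the current pair is distinct and is not an edge. The smallest face containing its midpoint then has a third vertex. So there is a random action $A$ with mean $(a+b)/2$ that lies outside $\{a,b\}$ with positive probability. Fix one such law for each pair.

Because the coordinates are binary, $A$ agrees with $a$ and $b$ wherever they agree. Hence $\alpha=\|a-A\|_1/\|a-b\|_1$ satisfies
$$1-\alpha=\|A-b\|_1/\|a-b\|_1,\qquad\mathbb E\alpha=1/2.$$
Move to $(a,A)$ with probability $\alpha$, and to $(A,b)$ otherwise. Then
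$$\alpha\,e(a,A)+(1-\alpha)\,e(A,b)=e(a,b),\qquad\mathbb E\Big[\alpha\frac{a+A}2+(1-\alpha)\frac{A+b}2\Big]=\frac{a+b}2 .$$

When this step is repeated, the direction and the midpoint are bounded martingales. The distance never increases, and it decreases whenever $A\notin\{a,b\}$. So the process reaches an edge almost surely, and both expectations are preserved. ∎

The next routine plays on one edge for $B$ rounds. Its reaction to a single random round follows the detours of Gan [5].

> **Algorithm 2: COMPARE$(a,b,B)$**
>
> If $a=b$, play $a$ and return $0$. Otherwise assume $|b\setminus a|\le|a\setminus b|$; if this fails, exchange $a$ and $b$ and negate the output. While playing $a$, hold the spare arms $b\setminus a$. This reveals $z_t=\langle e(a,b),l_t\rangle\in[-1,1]$.
>
> Start at a uniformly random endpoint, and independently choose one of two modes with equal probability.
>
> - *Measure.* Stay for all $B$ rounds. Return $\hat Z=4\sum_tz_t$ if the endpoint is $a$, and $\hat Z=0$ otherwise.
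> - *React.* Draw $s$ uniformly from $[B]$. Stay until round $s$, and play $a$ in that round. Then play $a$ for all remaining rounds with probability $(1-z_s)/2$, and $b$ otherwise. Return $\hat Z=0$.

**Lemma 9.** *Let $L=\sum_{t\le B}l_t$ and $Z=\langle e(a,b),L\rangle$. Then $\mathbb E\hat Z=Z$, $\mathbb E\hat Z^2=4Z^2$ and $|\hat Z|\le4B$. COMPARE changes endpoint at most twice, and its expected loss is at most*
$$\Big\langle\frac{a+b}2,L\Big\rangle+\|a-b\|_1\Big(\frac38-\frac{Z^2}{8B}\Big).$$

*Proof.* The routine returns $4Z$ with probability $1/4$ and zero otherwise. The measuring mode has the same expected loss as the midpoint. In the reacting mode, the expected excess over the midpoint is $\|a-b\|_1$ times
$$\frac1{2B}\sum_s\Big(z_s-z_s\sum_{t>s}z_t\Big)=\frac Z{2B}+\frac{\sum_sz_s^2-Z^2}{4B}\le\frac34-\frac{Z^2}{4B}.\qquad∎$$

We combine these lemmas with the barrier method of Abernethy et al. [17]. Work in the affine hull of $P$, which has dimension $k\le K$. By [18], $P$ has a $\nu$-self-concordant barrier $\psi$ with $\nu=O(k)$. Let $\|\cdot\|_x$ be the norm given by $\nabla^2\psi(x)$, and let $\|\cdot\|_x^*$ be its dual. Then $x\pm v\in P$ whenever $\|v\|_x\le1$.

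Let $x_n$ minimize $\psi(x)+\eta\sum_{m<n}\langle\hat L_m,x\rangle$. By [17], if $\eta\|\hat L_n\|_{x_n}^*\le1/4$ for all $n$, then for every $A\in\mathcal A$ and $u=(1-1/T)A+x_1/T$,
$$\sum_n\langle\hat L_n,x_n-u\rangle\le\frac{\nu\ln T}\eta+2\eta\sum_n\big(\|\hat L_n\|^*_{x_n}\big)^2.\tag5$$

> **Algorithm 3: BATCHED-EDGE**
>
> Set $\eta=1/(16k^2D^2B)$. In the $n$-th batch of $B$ rounds:
>
> 1. Draw $v$ uniformly from a basis that is orthonormal for $\|\cdot\|_{x_n}$.
> 2. Draw $(a,b)$ from Lemma 8, applied to $x_n$ and $v$.
> 3. Run COMPARE$(a,b,B)$ and set $\hat L_n=\frac12kD\hat Z\,\nabla^2\psi(x_n)v$.

*Proof of the upper bound in Theorem 4.* The algorithm uses at most $\tau(\mathcal A)\le D/2$ spare arms. Condition on the history before batch $n$, and let $L_n$ be its total loss vector.

Lemmas 8 and 9 give $\mathbb E[\hat Z\mid v]=2\langle v,L_n\rangle/D$. Hence $\mathbb E\hat L_n$ agrees with $L_n$ on $P-P$. They also give
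$$\eta\|\hat L_n\|_{x_n}^*\le2\eta kDB\le\frac14,\qquad2\eta\,\mathbb E\big(\|\hat L_n\|_{x_n}^*\big)^2=\frac{\mathbb EZ^2}{8B}.$$

Either $\|a-b\|_1\ge1$ or $Z=0$. So the expected loss of the batch is at most $\langle x_n,L_n\rangle+D-\mathbb EZ^2/(8B)$. Its switches cost at most $3\lambda D$. The negative term cancels the variance term in (5), and replacing $u$ by $A$ costs at most $D$. The regret is therefore at most
$$16\nu k^2D^2B\ln T+D+(1+3\lambda)D\lceil T/B\rceil .$$
If $(1+\lambda)T\ge K^3D\ln T$, take $B=\lceil\sqrt{(1+\lambda)T/(K^3D\ln T)}\rceil$. Otherwise the bound $DT$ suffices. ∎

### C. Algorithm for Matroids

Delete the arms that lie in no basis. Let $p(A)\propto\prod_{i\in A}\omega_i$ be a distribution on the bases with positive weights $\omega_i$, and let $x$ be its mean. Write
$$\Lambda(v)=\ln\mathbb E_{A\sim p}\,e^{\langle v,A-x\rangle}.$$
We use three published facts.

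**(F1)** [19] For any bases $A,S$ there is a bijection $\phi_{A,S}:S\to A$ that fixes $A\cap S$ and makes $A-\phi_{A,S}(j)+j$ a basis for every $j\in S$.

**(F2)** [20] The polynomial $z\mapsto\mathbb E_p\prod_{i\in A}z_i$ is log-concave on the positive orthant. The tangent bound for its logarithm at $(1,\dots,1)$ gives
$$\Lambda(v)\le\sum_jx_j(e^{v_j}-1-v_j).$$

**(F3)** [21] The *down-up walk* removes a uniform element of $A$ and moves to a basis $A'$ containing the rest, with probability proportional to $p(A')$. It is reversible for $p$ and has spectral gap at least $1/I$. Thus, for $A\sim p$,
$$\mathrm{Var}\langle A,v\rangle\le\tfrac I2\,\mathbb E\langle A-A',v\rangle^2.$$

> **Algorithm 4: BATCHED-EXCHANGE**
>
> Set $\eta=1/(576KIB)$. Each batch consists of $I$ segments of $B$ rounds. In batch $n$, let $p(A)\propto\exp(-\eta\sum_{m<n}\langle A,\hat L_m\rangle)$ and draw $A\sim p$ once. In each segment, independently choose one of three modes with equal probability.
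>
> 1. Draw $A'$ by one down-up step from $A$, and run COMPARE$(A,A',B)$.
> 2. Draw $S\sim p$ and a uniform $j\in S$. Put $A'=A-\phi_{A,S}(j)+j$, and run COMPARE$(A,A',B)$.
> 3. Play $A$ and observe a uniformly chosen arm $j\in[K]$ throughout the segment.
>
> In modes 1 and 2, keep the unplayed arm of $A\cup A'$ as the spare arm, so that $A$ is always observed. Let $L^s$ be the total loss vector of segment $s$, and let $\xi_{s,j}$ indicate that this segment used mode 3 with arm $j$. Set
> $$\beta_j^s=\mathbb E_{S\sim p}\big[L^s_{\phi_{A,S}(j)}\,\big|\,j\in S\big],\qquad\hat L_{n,j}=\sum_{s=1}^I\Big(\beta_j^s+3K\xi_{s,j}(L_j^s-\beta_j^s)\Big).$$

*Proof of Theorem 3(a).* Telescoping the logarithm of the total weight gives, for every $A^*\in\mathcal A$,
$$\sum_n\langle x_n-A^*,\hat L_n\rangle\le\frac{\ln|\mathcal A|}\eta+\frac1\eta\sum_n\Lambda_n(-\eta\hat L_n).\tag6$$

Condition on the history before a batch and drop its index. Put $L=\sum_sL^s$. For $m=1,2$, let $V_m=\sum_s\mathbb E\langle A-A',L^s\rangle^2$, where $A\sim p$ and $A'$ is drawn as in mode $m$.

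In mode 1, $\mathbb EA'=x$ by stationarity. The same holds in mode 2, because $\mathbb E[A'\mid A,S]=A+(S-A)/I$. By Lemma 9, the expected loss of the batch is at most
$$\langle x,L\rangle+\frac I2-\frac{V_1+V_2}{48B}.\tag7$$

Write $\hat L=L+Y$, where $Y_j=\sum_s(3K\xi_{s,j}-1)\delta_j^s$ and $\delta^s=L^s-\beta^s$. Then $\mathbb EY=0$. By convexity,
$$\Lambda(-\eta\hat L)\le\tfrac12\Lambda(-2\eta L)+\tfrac12\Lambda(-2\eta Y).$$

For the first term, $2\eta|\langle L,A-x\rangle|\le4\eta I^2B\le1$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$, Cauchy–Schwarz and (F3) give
$$\Lambda(-2\eta L)\le4\eta^2I\sum_s\mathrm{Var}\langle A,L^s\rangle\le2\eta^2I^2V_1 .$$

For the second term, condition on $A$. The summands of $Y_j$ are independent and centered. They are bounded by $6KB$ and have variances at most $3K(\delta_j^s)^2$. Since $12\eta KB\le1$ and $48\eta^2KIB^2\le1$,
$$\mathbb E[e^{-2\eta Y_j}\mid A]\le\exp\Big(12\eta^2K\sum_s(\delta_j^s)^2\Big)\le1+24\eta^2K\sum_s(\delta_j^s)^2 .$$
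By Jensen's inequality,
$$\sum_jx_j(\delta_j^s)^2\le\mathbb E_S\sum_{j\in S}\big(L_j^s-L^s_{\phi_{A,S}(j)}\big)^2.$$
Summed over $s$ and averaged over $A$, the right side equals $IV_2$. So (F2) gives $\mathbb E\Lambda(-2\eta Y)\le24\eta^2KIV_2$.

Altogether,
$$\frac1\eta\,\mathbb E\Lambda(-\eta\hat L)\le\eta I^2V_1+12\eta KIV_2\le\frac{V_1+V_2}{48B},$$
and this cancels against (7). The switches of a batch cost $O(\lambda I)$. By (6), the regret is
$$O\big(KIB\ln|\mathcal A|+(1+\lambda)(T/B+I)\big).$$
Take $B=\lceil\sqrt{(1+\lambda)T/(KI\ln|\mathcal A|)}\rceil$ and use $\ln|\mathcal A|\le I\ln(eK/I)$. ∎

## V. Conclusion

We determined when adversarial combinatorial semi-bandits with switching costs have regret of order $\sqrt T$. Lattices need no spare arm, matroids need one, and a general set needs $\tau(\mathcal A)$. The bounds are tight up to logarithmic factors for every lattice and for the worst matroid.

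Several questions remain open. We do not know whether the factor $\sqrt{\ln T}$ in Theorem 2 can be removed, and we do not claim that the polynomial in Theorem 4 is optimal. When $r<\tau(\mathcal A)$, our results fix the exponent of $T$ but not the dependence of its coefficient on $\mathcal A$.

## Appendix: Proof of Theorem 3(b)

By Yao's principle, it suffices to consider deterministic players. Put
$$k=K/I,\qquad m=\max\{1,\lfloor\lambda/4\rfloor\},\qquad n=\lfloor T/m\rfloor,\qquad w=\lfloor\log_2n\rfloor+1,\qquad\epsilon^2=\frac K{512n}.$$
Take $T$ large enough that $\epsilon\le1$.

*The loss sequence.* Draw $\chi\in\mathcal A$ uniformly. For each group $g$, let $W^g_0=0$ and $W_t^g=W^g_{\rho(t)}+\xi_t^g$, with independent $\xi_t^g\sim N(0,1/(32w))$. For an arm $i$ in group $g$, let
$$X_{t,i}=W_t^g+\zeta_{t,i}-\epsilon\chi_i,$$
where the $\zeta_{t,i}$ are independent standard Gaussians. Arm $i$ has loss $\operatorname{sign}(X_{t,i})$ throughout the $t$-th phase of $m$ rounds, for $t\le n$. Any remaining rounds have zero loss.

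*Regret.* In this appendix, $A_t$ denotes the first action of phase $t$, and $A_0=0$. Let $\lambda M$ be the total switching cost. If $m>1$, switches inside phases gain at most $2mM\le\lambda M/2$. If $m=1$, there are none.

Call $(t,g)$ a *miss* if $A_t$ differs from $\chi$ on group $g$, and let $F$ count the misses. Condition on $\chi$, the walks and the earlier phases. A miss then has nonnegative expected excess loss per round, and this excess is at least $\epsilon/10$ when $|W_t^g|\le1$. Chebyshev's inequality gives $\Pr(|W_t^g|>1)\le1/32$. Hence the expected regret is at least
$$\frac{m\epsilon}{10}\Big(\mathbb EF-\frac{nI}{32}\Big)_++\frac\lambda2\,\mathbb EM.\tag8$$

*An information counter.* For each group $g$, define a counter $C_g$ that starts at zero. In phase $t$, add $32w$ if $A_t$ and $A_{\rho(t)}$ differ on $g$. Also add $1$ for each arm of $g$ outside $A_t$ that is observed during the phase. Since there is only one spare arm, the properties of $\rho$ give
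$$\sum_gC_g\le n+2M+32w^2(M+I).$$

If $\mathbb E\sum_gC_g>2n$, then $\mathbb EM=\Omega(n/w^2)$ for large $T$, and (8) exceeds the claimed bound. We may therefore assume $\mathbb E\sum_gC_g\le2n$. With $Q=16n/I$, Markov's inequality gives
$$\frac1I\sum_g\Pr(C_g>Q)\le\frac18.\tag9$$

*Testing within a group.* Fix $g$ and condition on all variables of the other groups. Let $\mathcal Q_i$ be the law when $\chi$ selects arm $i$ of $g$. Let $\mathcal Q_0$ be the law when no arm of $g$ is shifted. To compare them, put $\theta=\epsilon$ under $\mathcal Q_i$ and $\theta=0$ under $\mathcal Q_0$.

Record $V_t=W_t^g-\theta A_{t,i}$ at the start of phase $t$. Record $X_{t,j}$ when arm $j$ of $g$ is first observed in that phase. This record determines the player's behavior, and
$$V_t=V_{\rho(t)}+\xi_t^g-\theta(A_{t,i}-A_{\rho(t),i}),\qquad X_{t,j}=V_t+\zeta_{t,j}+\theta\big(A_{t,i}-1\{j=i\}\big).$$

The first shift vanishes for all $i$ if $A_t$ and $A_{\rho(t)}$ agree on $g$. The second vanishes for all $i$ if $j\in A_t$. Otherwise, each is nonzero for at most two values of $i$. So the conditional divergences of an observation, summed over $i$, are at most $\epsilon^2$ times the corresponding increment of $C_g$.

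Each increment is known before its observation is made. Stop the record just before $C_g$ would exceed $Q$. For the stopped records, the chain rule gives
$$\sum_id_{\rm KL}(\mathcal Q_0\|\mathcal Q_i)\le\epsilon^2Q=k/32 .$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/8$.

Let $G_i$ be the event that $C_g\le Q$ and that $i\in A_t$ in more than $n/2$ phases. These events are disjoint and are determined by the stopped record. Hence
$$\frac1k\sum_i\mathcal Q_i(G_i)\le\frac1k+\frac18\le\frac58.$$
Together with (9), this shows that a uniformly chosen group has at least $n/2$ misses with probability at least $1/4$. Thus $\mathbb EF\ge nI/8$. By (8), the expected regret is
$$\Omega(m\epsilon nI)=\Omega\big(I\sqrt{(1+\lambda)KT}\big).\qquad∎$$
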